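# Pareto Efficient Uniform Prices with Misperception of the Marginal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willig (1978) proved that a uniform price above marginal cost is Pareto dominated by some nonlinear price scheme. This paper asks whether that remains true when a consumer at quantity $q$ responds to $\mathbb E[P'(qS)]$ instead of $P'(q)$, where $S$ is a random fraction. The markets considered have a constant marginal cost, a bounded interval of types with a smooth positive density, and some consumers who do not buy. All consumers share one perception and build up their consumption from zero. If $S$ has a smooth nondecreasing density and $\mathbb E[S^{-2}]<\infty$, Willig's conclusion fails in every such market: all uniform prices with a small enough markup are Pareto efficient. If $S$ has an atom at $1$ or $\mathbb E[S^{-2}]=\infty$, the conclusion holds whenever the density of types has a negative derivative. Finally, with a nondecreasing hazard rate and log-concave individual demand, each uniform price between marginal cost and the monopoly price maximizes a weighted sum of profit and consumer surplus over all schemes, under an explicit weighted-average perception.

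**Highlights**

- When the density of types is nonincreasing, every convex combination of the marginal and the average price preserves Willig's theorem. Other perceptions with an arbitrarily small bias overturn it.
- With uniform types, quadratic utility and weights $ns^{n-1}$, a uniform price is efficient if and only if $n\ge2$ and its markup is at most $1/(n+1)$ of the markup that eliminates all demand.
- With a nondecreasing hazard rate and log-concave individual demand, some perception with nondecreasing weights removes all of the monopolist's gain from nonlinear pricing.

## 1 Introduction

The strongest argument for nonlinear prices needs no comparison between consumers. Starting from a uniform price above cost, the seller can discount the last units bought by the largest consumers. They buy more, profit rises, and nobody else is affected.

This argument relies on consumers noticing the discount at its full size, while the evidence indicates that they mix the marginal price with the prices of earlier units. Murillo Taborda (2021) lets the perceived price be an arbitrary weighted average of those prices and computes optimal quadratic schemes. Every such average evaluates a uniform price correctly. The uniform price is therefore a benchmark common to all perceptions, and one can ask: *for which perceptions can it be improved without hurting anyone?*

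The answer is not monotone in the bias. In the markets studied here, if the density of types is nonincreasing, an improvement exists when consumers use the marginal price and also when they use the average price. For a large class of intermediate perceptions and small markups, no improvement exists, however large or irregular the change in the scheme.

The question bears on two topics:

- **Tariff reform:** whether a regulator can abandon a flat rate without creating losers.
- **Exploitation of biases:** whether a bias can deprive a monopolist of the gains from price discrimination.

ORGANIZATION OF THIS PAPER: Section 2 discusses earlier work, and subsection 3.1 gives the model. Subsection 3.2 contains the main result, the criterion on $S$. Subsection 3.3 finds the exact set of efficient uniform prices for power weights, under shape restrictions on the market. Subsection 3.4 starts from a uniform price and constructs a perception that makes it optimal. The appendix contains the proofs.

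## 2 Literature review

The theorem under examination is due to Willig (1978); see also Wilson (1993). Ordover and Panzar (1980) show that it can fail when the buyers are firms that compete with each other. Werning (2007) gives a test for the Pareto efficiency of a tax schedule with rational agents, which a flat tax can pass when incomes have a suitable unbounded tail. In the present paper demands are independent and types are bounded, so neither effect is at work. Subsection 3.3 uses Werning's idea of recovering Pareto weights from first-order conditions and checking their sign.

Liebman and Zeckhauser (2004) model responses to average prices, and Ito (2014) and Rees-Jones and Taubinsky (2020) document them. The representation of the perceived price as a weighted average comes from Ito. Farhi and Gabaix (2020) derive optimal tax formulas that allow for misperceived marginal rates.

The closest papers are Martimort and Stole (2020) and Murillo Taborda (2021). The first solves the monopolist's problem under average-price bias and shows that "curvature rents" replace information rents. Lemma A.2 below combines both rents in a virtual surplus argument in the manner of Mussa and Rosen (1978). The second supplies the model used here. With uniform types, quadratic utility and constant marginal cost, it finds that the best *quadratic* scheme is linear, and least profitable, when its bias index $a_1$ equals $1/3$. Quadratic schemes depend on the perception only through $a_1$, and subsection 3.3 shows that $a_1$ cannot decide our question.

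Subsection 3.4 is also related to work on how buyers can limit monopoly power through their information (Roesler and Szentes, 2017) or their budgets (Burgh, Melo and Shum, 2026). Bergemann, Heumann and Morris (2023) justify simple prices by the seller's ignorance of the distribution of types, which is known here. I am not aware of an earlier criterion for the Pareto efficiency of uniform prices under misperception.

## 3 Model

### 3.1 Model setup

Types $\theta\in\Theta=[\theta_0,\theta_1]$ have distribution $F$, with a density $f$ that is positive and continuously differentiable on $\Theta$. A consumer who buys $q\in[0,Q]$ obtains $\theta q+h(q)-P(q)$, where $h\in C^3[0,Q]$, $h(0)=0$ and $k:=-h''>0$. The marginal cost is a constant $c$ with

$$\theta_0+h'(0)\le c<\theta_1+h'(0),\qquad \theta_1+h'(Q)<c .$$

Thus the lowest types do not buy at a price above cost, and $Q$ exceeds every efficient quantity. These data are called a *market*.

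A *price scheme* is $P(q)=\int_0^qP'(t)\,dt$, where $P'$ is any bounded Borel function. The seller offers a single scheme, with no fixed fee. All consumers perceive the marginal price as

$$\widetilde{P'}(q)=\int_0^qP'(q-\epsilon)\,dF_q(\epsilon),$$

where $F_q$ is a distribution on $[0,q]$. Put $\theta_P:=\widetilde{P'}-h'$. Each consumer raises consumption from zero until the perceived price exceeds marginal utility:

$$q(\theta)=\inf\{q\in(0,Q]:\theta_P(q)>\theta\},\qquad \inf\emptyset:=Q .$$

Murillo Taborda (2021) considers schemes with $\theta_P$ increasing, for which the starting point is irrelevant. Every improvement constructed below is of that kind, so the results also hold if only those schemes are allowed.

Let $U(\theta)=\theta q(\theta)+h(q(\theta))-P(q(\theta))$ be the true payoff, and let $\pi(P)=\mathbb E[P(q(\theta))-cq(\theta)]$ be the profit.

A *uniform price* is a scheme $P(q)=pq$ with $p=c+m$ and $0<m<\bar m:=\theta_1+h'(0)-c$. Under it, type $\theta$ buys the rational quantity $\bar q(\theta)$. Write

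$$\tau(q)=p-h'(q),\qquad q^*=\bar q(\theta_1),\qquad N(q)=1-F(\tau(q)).$$

Let $g(q)=f(\tau(q))$ for $q\le q^*$, and $g(q)=0$ for $q>q^*$.

**Definition 3.1.1.** A uniform price is *efficient* if no price scheme leaves the seller and every type at least as well off, while strictly benefiting the seller or a positive mass of types.

**Definition 3.1.2.** A perception is *proportional* if

$$\widetilde{P'}(q)=\mathbb E[P'(qS)]=\lambda P'(q)+\int_0^1P'(qs)\phi(s)\,ds,$$

where $S$ has an atom $\lambda\in[0,1]$ at $1$ and density $\phi$ on $(0,1)$. It is *smoothly monotone* if $\phi$ is nondecreasing and absolutely continuous, and $\phi'$ has bounded variation on $[0,1]$.

The marginal price corresponds to $\lambda=1$ and the average price to $\phi\equiv1$. The bias index of Murillo Taborda (2021) is $a_1=1-\mathbb E[S]$.

### 3.2 Efficiency of uniform prices with proportional perception

**Proposition 3.2.1.** *Let the perception be proportional.*

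1. *Suppose that it is smoothly monotone, $\lambda=0$ and $\mathbb E[S^{-2}]<\infty$. Then in every market there is $m_0>0$ such that all uniform prices with $0<m\le m_0$ are efficient.*
2. *Suppose that $\lambda>0$ or $\mathbb E[S^{-2}]=\infty$. Then in every market with $f'<0$ on $\Theta$, no uniform price is efficient.*

**Proof:** Appendix A.3.2.1. ∎

Hence, for smoothly monotone perceptions and markets with $f'<0$, Willig's theorem fails exactly when $\lambda=0$ and $\mathbb E[S^{-2}]<\infty$. The criterion does not depend on the market.

Each condition closes one route to an improvement.

- *Discounts on the last units.* With an atom, such a discount is noticed however few units it covers. Without an atom, the perceived discount is only proportional to the reduction in the bill. The additional sales then pay for it only if the markup is large.
- *Discounts on the first units.* The seller can attract small consumers with a cheap first block and recover the money on the next block. Larger consumers who use the average price see no change. With increasing weights, they notice the surcharge more than the discount and buy less. When $\mathbb E[S^{-2}]<\infty$, this loss cancels the gain to leading order.

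The main work in the proof is to exclude all other schemes, including those that make consumers skip whole intervals of quantities.

With uniform types the boundary moves slightly.

**Proposition 3.2.2.** *Let types be uniform, and let the perception be proportional and smoothly monotone. Some uniform price is efficient if and only if $\lambda=0$ and $\phi(0)=0$. In that case all uniform prices with a small enough markup are efficient.*

**Proof:** Appendix A.3.2.2. ∎

### 3.3 Efficient markups with power perception

The *power perception* of order $n>0$ has $\lambda=0$ and $\phi(s)=ns^{n-1}$, so $a_1=1/(n+1)$. It is the average price when $n=1$ and approaches the marginal price as $n\to\infty$. Below, the assumption that $qk(q)$ is nondecreasing says that individual demand is log-concave in a uniform price.

**Proposition 3.3.1.** *Suppose that $f$ is nonincreasing and log-concave and that $qk(q)$ is nondecreasing. Under the power perception of order $n$, a uniform price is efficient if and only if*

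$$m\,n\,t^{n-2}\left[\frac{f(\theta_1)}{(q^*)^{n-1}}-\int_t^{q^*}\frac{g'(r)}{r^{n-1}}\,dr\right]\le g(t)k(t)\quad\text{for all }t\in(0,q^*].\tag{3.3.1}$$

*In particular, with uniform types and $h(q)=h_1q-\frac{h_2}{2}q^2$, it is efficient if and only if*

$$a_1\le\tfrac13\qquad\text{and}\qquad m\le a_1\bar m .$$

**Proof:** Appendix A.3.3.1. ∎

In the uniform-quadratic market, the most profitable uniform price has markup $\bar m/3$. As the bias grows, the interval of efficient markups grows with it and reaches this markup at $a_1=1/3$. For any larger bias the interval is empty.

The index $a_1$ alone does not determine efficiency. The power perception with $n=2$ has $a_1=1/3$, and so does the mixture $\frac13P'(q)+\frac23P(q)/q$. They evaluate every quadratic scheme identically. Yet in this market all uniform prices up to the monopoly price are efficient under the first, and none is efficient under the second.

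### 3.4 Perceptions that remove the gains from nonlinear pricing

This subsection drops proportionality. A *memory* is an absolutely continuous function $\ell$ on $[0,Q]$ with $\ell(0)=0$, $\ell>0$ on $(0,Q]$, and $\ell'\le1$. It defines the perception

$$\widetilde{P'}(q)=\frac{\int_0^qw(t)P'(t)\,dt}{\int_0^qw(t)\,dt},\qquad w(t)=\frac1{\ell(t)}\exp\left(-\int_t^Q\frac{ds}{\ell(s)}\right).$$

Since $w'/w=(1-\ell')/\ell$, later units receive at least as much weight as earlier ones. The memory $\ell(q)=q/n$, with $n\ge1$, gives the power perception.

For a uniform price, define $\mu=\int_0^{q^*}N\big/\int_0^{q^*}g$ and

$$\ell(q)=\begin{cases}\dfrac1{N(q)}\displaystyle\int_0^q\big(N(t)-\mu g(t)\big)\,dt,&q<q^*,\\[2mm] \mu/k(q^*)+q-q^*,&q\ge q^*.\end{cases}\tag{3.4.1}$$

**Proposition 3.4.1.** *Suppose that $f/(1-F)$ and $qk(q)$ are nondecreasing. Then the most profitable uniform price $p^M$ is unique. For each $p\in(c,p^M]$:*

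1. *Formula (3.4.1) defines a memory. The number $\beta:=m/\mu$ lies in $(0,1]$ and equals $1$ exactly when $p=p^M$.*
2. *Under this memory, $p$ is efficient and maximizes $\pi+(1-\beta)\mathbb E[U]$ over all price schemes.*

**Proof:** Appendix A.3.4.1. ∎

Prices above $p^M$ are dominated by $p^M$. So in these markets a uniform price is efficient for some perception if and only if it does not exceed $p^M$.

Under the memory constructed for $p^M$, no scheme earns more than that uniform price. Its profit is available under every perception. This memory therefore minimizes the monopolist's maximal profit over all perceptions, and $p^M$ maximizes the profit she can guarantee without knowing the perception.

## A Appendix

### A.3.1 Preliminary results

Fix a uniform price $p$ and a scheme $P$. Inside expectations, $q$ and $\bar q$ stand for $q(\theta)$ and $\bar q(\theta)$. Define

$$D(t)=pt-P(t),\quad v=p-\widetilde{P'}=\tau-\theta_P,\quad \Delta=q-\bar q,\quad L=\int_{\bar q}^{q}(\tau(t)-\theta)\,dt\ge0 .$$

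Relative to the uniform price,

$$\text{type }\theta\text{ gains }D(q)-L,\qquad\text{the seller gains }m\,\mathbb E[\Delta]-\mathbb E[D(q)].\tag{A.1}$$

Let $\bar\theta(t)$ be the point of $\Theta$ nearest to $\sup_{0<s\le t}\theta_P(s)$. This function is nondecreasing, and

$$0<t<q(\theta)\Rightarrow\theta_P(t)\le\bar\theta(t)\le\theta,\qquad \theta>\bar\theta(t)\Rightarrow q(\theta)\ge t.\tag{A.2}$$

So the regions $\{t<q(\theta)\}$ and $\{\theta>\bar\theta(t)\}$ agree up to a null set.

When $f$ is nonincreasing, let $\sigma$ be the measure on $(0,q^*]$ with density $-g'$ and an atom $f(\theta_1)$ at $q^*$. Thus $\sigma([t,q^*])=g(t)$. For a proportional perception put

$$A(t)=\frac1t\int_{[t,q^*]}\phi(t/r)\,\sigma(dr).$$

**Lemma A.1.** *Let $f$ be nonincreasing and the perception proportional. If $p$ is efficient, then $\lambda=0$ and $mA\le gk$ almost everywhere on $(0,q^*)$. These two conditions imply, with $0\cdot\infty=0$,*

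$$m\,|f'(\tau(0))|\,\mathbb E[S^{-2}]\le f(\tau(0)).\tag{A.3}$$

*Proof.* Let $D_0\ge0$ be smooth and vanish on some interval $[0,t_0]$ with $t_0>0$. Put $v_0(t)=\mathbb E[D_0'(tS)]$. By Fubini's theorem,

$$\int_0^{q^*}gv_0=\int\mathbb E\left[\frac{D_0(rS)}S\right]\sigma(dr)=\lambda\int D_0\,d\sigma+\int_0^{q^*}D_0A .$$

Suppose that one of the two conditions fails. Since $\sigma$ has an atom, we can then choose $D_0$ with $m\int gv_0>\int D_0gk$.

Take $D(t)=\epsilon(D_0(t)+\delta t)$ with $\epsilon,\delta>0$. For small $\epsilon$, the function $\theta_P=\tau-\epsilon(v_0+\delta)$ is increasing, so

$$\pi=\int_0^Q(m-D')\big(1-F(\theta_P)\big).$$

By dominated convergence and integration by parts, the derivative of $\pi$ at $\epsilon=0$ is

$$m\int gv_0-\int D_0gk+\delta\int(mg-N).$$

Fix $\delta$ small enough that this is positive.

Types with $q(\theta)<t_0$ buy and pay as they would at the uniform price $p-\epsilon\delta$, so they do not lose. The other types have $D(q)\ge\epsilon\delta t_0$. Their purchases lie between the demands at the uniform prices $p\pm O(\epsilon)$, so $L=O(\epsilon^2)$ uniformly. By (A.1) they gain for small $\epsilon$. Hence $p$ is not efficient.

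Finally, $A(t)\ge\int_{t/q^*}^1|g'(t/s)|\phi(s)s^{-2}ds$. Let $t\to0$, apply Fatou's lemma, and use $g'(0)=f'(\tau(0))k(0)$ to obtain (A.3). ∎

**Lemma A.2.** *Let the perception have memory $\ell$, and let $\beta:\Theta\to[0,\infty)$ be bounded and measurable. Suppose that*

$$J(t,\theta):=\big(m+\theta-\tau(t)-\beta(\theta)k(t)\ell(t)\big)f(\theta)-(1-\ell'(t))\int_\theta^{\theta_1}\beta f$$

*has the strict sign of $\theta-\tau(t)$ almost everywhere. Then $p$ maximizes $\pi+\mathbb E[(1-\beta)U]$, and every maximizer has $q=\bar q$ almost everywhere. If also $\beta\le1$, then $p$ is efficient.*

*Proof.* Put $y=\widetilde{P'}$. Since $\ell(t)\le t$, we have $\int_0^tw=\ell(t)w(t)$. Hence $y$ is bounded and locally absolutely continuous on $(0,Q]$, with $\ell y'=P'-y$. Integration gives

$$P(q)=\ell(q)y(q)+\int_0^q(1-\ell')y .$$

Substitute $y=\theta_P+h'$ and integrate $\ell'h'$ by parts. For $q=q(\theta)>0$,

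$$U(\theta)=\int_0^qk\ell+\ell(q)\big(\theta-\theta_P(q)\big)+\int_0^q(1-\ell')(\theta-\theta_P)\ \ge\ \int_0^q\big[k\ell+(1-\ell')(\theta-\bar\theta)\big].$$

The inequality uses (A.2), the continuity of $\theta_P$, and $\ell'\le1$. It is an equality for the uniform price. When $q=0$, both $U$ and the last integral vanish.

Now $\pi+\mathbb E[(1-\beta)U]$ is total surplus minus $\mathbb E[\beta U]$. By Fubini's theorem,

$$\pi+\mathbb E[(1-\beta)U]\le\int_0^Q\int_{\bar\theta(t)}^{\theta_1}J\,d\theta\,dt\le\iint\max\{J,0\}.$$

The uniform price attains both bounds, and equality in the second forces $q=\bar q$ almost everywhere.

If $\beta\le1$, a scheme that hurts nobody is a maximizer. It therefore has the same total surplus as the uniform price, so the nonnegative gains sum to zero. ∎

### A.3.2.1 Proof of Proposition 3.2.1

Part 2 follows from Lemma A.1.

For part 1, take $m\le\bar m/2$, so that $q^*$ is bounded away from zero. The constants $C$, and those in $O(\cdot)$, depend only on the market and the perception.

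The moment condition gives $\phi(0)=0$. Put $b=\phi(1)$ and $\gamma=\phi'/b$, which is a probability density of bounded variation. Let $\Gamma_j$ be the product of $j$ independent variables with density $\gamma$.

**Step 1: recovering the bill from the perceived price.** Integration by parts gives

$$tv(t)=bD(t)-b\,\mathbb E[D(t\Gamma_1)].$$

In particular, $v$ is continuous on $(0,Q]$. Since $|D(t)|\le t\sup|D'|$ and $\mathbb E[\Gamma_j]\to0$, iteration gives

$$bD(t)=tv(t)+\sum_{j\ge1}\mathbb E[t\Gamma_jv(t\Gamma_j)].$$

Let $\psi(x)=e^{-x}\gamma(e^{-x})$ be the density of $-\log\Gamma_1$. Put $u=\sum_{j\ge1}\psi^{*j}$, and let $\rho(s)=u(-\log s)\ge0$ on $(0,1]$, with $\rho=0$ on $(1,\infty]$. The laws of the $\Gamma_j$ sum to $\rho(s)\,ds/s$. Therefore

$$bD(t)=tv(t)+Rv(t),\qquad Rv(t):=\int_0^t\rho(r/t)v(r)\,dr.\tag{A.4}$$

We use the Paley–Wiener theorem (Gripenberg, Londen and Staffans, 1990, Chapter 2, Theorem 4.1). It states that if $\kappa\in L^1(0,\infty)$ and its Laplace transform satisfies $1+\hat\kappa(z)\ne0$ for $\operatorname{Re}z\ge0$, then $1/(1+\hat\kappa)=1+\hat\kappa_1$ for some $\kappa_1\in L^1(0,\infty)$.

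Take $\kappa(x)=\int_x^\infty\psi-\psi(x)$, which is integrable because $\psi(x)\le Ce^{-x}$. Then

$$1+\hat\kappa(z)=(1+z)\big(1-\hat\psi(z)\big)/z .$$

At $z=0$ this equals the mean of $\psi$, which is positive. Elsewhere in the closed half-plane, $|\hat\psi|<1$. So the theorem applies, and

$$z\hat u=\frac{z\hat\psi}{1-\hat\psi}=(1+z)\hat\psi\,(1+\hat\kappa_1).$$

Because $\psi$ has bounded variation, the right side is the transform of a finite signed measure. After a change on a null set, we thus have

$$\rho(s)=\nu([s,1])\ge0\quad\text{for a finite signed measure }\nu\text{ on }(0,1].$$

For bounded $H$, the function $RH$ is then absolutely continuous, with $(RH)'(t)=\int sH(ts)\,\nu(ds)$. Consequently, on $[0,Q]$,

$$\|(RH)'\|_2\le C\|H\|_2,\qquad |(RH)'|\le CH\ \text{ if }H\ge0\text{ is nondecreasing}.\tag{A.5}$$

**Step 2: weights on consumers.** Put $B(t)=\mathbb E[g(t/\Gamma_1)]$. Then $B(0)=g(0)$, and $B=0$ on $[q^*,\infty)$. Treating the jump of $g$ at $q^*$ separately,

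$$|B(t)-B(t')|\le\left(\frac{\max f\cdot\sup\gamma}{q^*}+\max_{[0,q^*]}|g'|\cdot\mathbb E[\Gamma_1^{-1}]\right)|t-t'|.\tag{A.6}$$

Integration by parts gives $b\,\mathbb E[\Gamma_1^{-1}]\le b+\mathbb E[S^{-2}]$. So $B$ is Lipschitz, with constant at most $C$. Define

$$\omega(\theta)=\frac{b\,\big(g(\bar q)-B(\bar q)\big)}{\bar q\,k(\bar q)f(\theta)}\ \text{ for }\theta>\tau(0),\qquad\omega(\theta)=0\ \text{ otherwise}.$$

The function $g-B$ is Lipschitz on $[0,q^*]$ and vanishes at $0$, so $|\omega|\le C$. For $t>0$, the substitutions $\theta=\tau(r)$ and $s=t/r$ give

$$\mathbb E[\omega\,\rho(t/\bar q)]=b\int_0^1(g-B)(t/s)\,\rho(s)\frac{ds}s=b\sum_{j\ge1}\mathbb E\big[g(t/\Gamma_j)-g(t/\Gamma_{j+1})\big]=bB(t).\tag{A.7}$$

**Step 3: a scheme that hurts nobody changes consumption little.** Let $P$ be such a scheme. By (A.1),

$$0\le L\le D(q),\qquad \mathbb E[D(q)]\le m\,\mathbb E[\Delta]\le mQ.\tag{A.8}$$

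The definition of $L$ gives

$$\Delta^2+(\tau(0)-\theta)^+|\Delta|\le CL.\tag{A.9}$$

Put $e=\min\{\tau,\theta_1\}-\bar\theta$. By (A.2), the types for which $t$ lies between $\bar q$ and $q$ form an interval of signed length $e(t)$, for almost every $t$. Fubini's theorem gives, for bounded $H$,

$$\int_\Theta\int_{\bar q}^qH\,dt\,d\theta=\int_0^QHe,\qquad \int_\Theta L\,d\theta=\int_0^Q\Big[\tfrac12e^2+|e|(\tau-\theta_1)^+\Big].\tag{A.10}$$

Let $e_0=\min\{\tau,\theta_1\}-\max\{\bar\theta,\tau(0)\}$, $\varepsilon=\sup|e_0|$ and $K=\max k$. Then $|e_0|\le|e|$, and $e_0(t)-Kt$ is nonincreasing.

- If $e_0(t)=d>0$, then $t\ge d/K$, and $e_0\ge d/2$ on $[t-d/(2K),t]$.
- If $e_0(t)=-d<0$, then $t\le q^*-d/K$, and $e_0\le-d/2$ on $[t,t+d/(2K)]$.

With (A.8) and (A.10), this yields $\varepsilon^3\le8K\int e^2\le Cm$.

**Step 4: skipped quantities do not help.** Put

$$G(t)=\mathbb E[\omega\,\rho(t/q)]=\int\mathbb E\big[\omega\mathbf 1\{q\ge t/s\}\big]\,\nu(ds).$$

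We claim that $G\ge0$ when $m$ is small. For each $r>0$, the sets $\{q\ge r\}$ and $\{\bar q\ge r\}$ differ above $\tau(0)$ by an interval of length at most $\varepsilon$. So (A.7) gives $|G-bB|\le C\varepsilon$.

Choose $0<s_1<s_2<1$ with

$$0<\Pr(\Gamma_1\ge s_2)\le\Pr(\Gamma_1\ge s_1)\le\min f/\max f .$$

The number $B(t)$ lies between $\min f$ and $\max f$ times $\Pr(\Gamma_1\ge t/q^*)$. Hence $B\ge1/C$ on $[0,s_2q^*]$, and $\omega(\theta)\ge0$ for $\theta\ge\tau(s_1q^*)$.

Take $m$ small. Then $G>0$ on $(0,s_2q^*]$. Also $\varepsilon<\tau(s_2q^*)-\tau(s_1q^*)$, so $\bar\theta(s_2q^*)>\tau(s_1q^*)$. By (A.2),

$$q(\theta)>s_2q^*\ \Rightarrow\ \omega(\theta)\ge0.\tag{A.11}$$

This gives $G(t)\ge0$ for $t>s_2q^*$ and proves the claim.

Write $v=\bar v+\zeta$, where $\bar v=\tau-\bar\theta=e+(\tau-\theta_1)^+$ and $\zeta=\bar\theta-\theta_P$. By (A.2), $\zeta\ge0$ on $(0,q(\theta_1))$. Therefore

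$$\mathbb E[\omega\,R\zeta(q)]=\int_0^{q(\theta_1)}\zeta G\ge0 .$$

If $0<q(\theta)<Q$, continuity gives $v(q)=\tau(q)-\theta$. If $q(\theta)=Q$, then $v(Q)\ge\tau(Q)-\theta$, and $\omega(\theta)\ge0$ by (A.11). So (A.4) implies

$$b\,\mathbb E[\omega D(q)]\ge\mathbb E[\omega\,q\,(\tau(q)-\theta)]+\mathbb E[\omega\,R\bar v(q)].\tag{A.12}$$

**Step 5: additional sales are bounded by the discounts paid.** For $\theta>\tau(0)$ we have $\theta=\tau(\bar q)$, so $q(\tau(q)-\theta)=\bar qk(\bar q)\Delta+O(\Delta^2)$. By (A.9), the first term on the right of (A.12) equals

$$b\int_{\tau(0)}^{\theta_1}\big(f(\theta)-B(\bar q)\big)\Delta\,d\theta+O(\mathbb E[L]).$$

In the second term, replacing $q$ by $\bar q$ produces an error of at most $C\int|e|\,|(R\bar v)'|$. This is $O(\mathbb E[L])$ by (A.5), the Cauchy–Schwarz inequality and (A.10). Next, (A.7), (A.10), (A.9) and the Lipschitz property of $B$ give

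$$\mathbb E[\omega\,R\bar v(\bar q)]=b\int_0^QB\bar v=b\int_0^QBe=b\int_\Theta B(\bar q)\Delta\,d\theta+O(\mathbb E[L]).$$

For $\theta\le\tau(0)$ we have $B(\bar q)=f(\tau(0))$, so $|B(\bar q)-f(\theta)|\,|\Delta|\le CL$ by (A.9).

Adding the two terms, the right side of (A.12) is $b\,\mathbb E[\Delta]+O(\mathbb E[L])$. Since $|\omega|\le C$ and $0\le L\le D(q)$, we obtain

$$\mathbb E[\Delta]\le C\,\mathbb E[D(q)].$$

By (A.8), $\mathbb E[D(q)]\le Cm\,\mathbb E[D(q)]$. When $Cm<1$, this forces $D(q)=L=\Delta=0$ almost everywhere. By (A.1), neither the seller nor a positive mass of types gains. ∎

### A.3.2.2 Proof of Proposition 3.2.2

With uniform types, $A(t)=f(\theta_1)\phi(t/q^*)/t$, which tends to infinity as $t\to0$ if $\phi(0)>0$. Necessity follows from Lemma A.1.

For sufficiency, the preceding proof used $\mathbb E[S^{-2}]<\infty$ only to obtain $\phi(0)=0$ and to bound the second term in (A.6). That term is absent when $f$ is constant. ∎

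### A.3.3.1 Proof of Proposition 3.3.1

Here $A(t)=nt^{n-2}\int_{[t,q^*]}r^{1-n}\sigma(dr)$ is continuous on $(0,q^*]$, and (3.3.1) says that $mA\le gk$. Necessity follows from Lemma A.1.

Assume (3.3.1). Then $A$ is bounded, so $n\ge2$, and the perception has memory $\ell(t)=t/n$. Fubini's theorem gives

$$\Big(1-\frac1n\Big)\int_t^{q^*}A=\int_{[t,q^*]}\big(1-(t/r)^{n-1}\big)\sigma(dr)=g(t)-\frac{tA(t)}n.\tag{A.13}$$

Set $\beta(\tau(t))=mA(t)/(g(t)k(t))\in[0,1]$ for $0<t\le q^*$, and set $\beta(\theta)=0$ for $\theta\le\tau(0)$. We check the sign condition of Lemma A.2. The function $J$ is strictly decreasing in $t$, because $\tau$ is strictly increasing and $tk(t)$ is nondecreasing.

If $\theta>\tau(0)$, then (A.13) says that $J(\bar q(\theta),\theta)=0$, as required.

If $\theta=\tau(0)-x$ with $x\ge0$, let $t\to0$ in (A.13) to obtain

$$J(0,\theta)=(m-x)f(\tau(0)-x)-mf(\tau(0)).$$

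Inequality (A.3) and $\mathbb E[S^{-2}]\ge1$ give $|f'/f|\le1/m$ at $\tau(0)$. By log-concavity, $f(\tau(0)-x)\le f(\tau(0))e^{x/m}$. Since $(m-x)^+e^{x/m}\le m$, we get $J(0,\theta)\le0$. So Lemma A.2 applies and $p$ is efficient.

In the uniform-quadratic market, (3.3.1) reads $mn(t/q^*)^{n-2}\le h_2q^*=\bar m-m$. This holds for all $t\in(0,q^*]$ exactly when $n\ge2$ and $m\le\bar m/(n+1)$. ∎

### A.3.4.1 Proof of Proposition 3.4.1

Take any uniform price, and let $\eta=(1-F)/f$, which is nonincreasing.

**Step 1: $\ell$ is continuous and positive.** On $[0,q^*)$ we have $(N\ell)'=g\,(\eta(\tau)-\mu)$. The last factor is continuous and nonincreasing, and it equals $-\mu$ at $q^*$. Its integral against $g$ is zero, so it is positive at $0$. Hence $N\ell>0$ on $(0,q^*)$.

Since $N'=-gk$, l'Hôpital's rule gives $\ell(q^*-)=\mu/k(q^*)$. Expanding $(N\ell)'$ gives

$$\eta(\tau)(1-\ell')=\mu-k\ell\quad\text{on }[0,q^*).\tag{A.14}$$

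**Step 2: $\ell'\le1$.** Put $z(q)=q-\ell(q)$. The function $Nz$ vanishes at $0$ and $q^*$, and $(Nz)'=g\,(\mu-qk)$. Since $qk$ is nondecreasing, $Nz$ first rises and then falls. So $z\ge0$ on $[0,q^*]$.

Fix $q\in(0,q^*)$. If $qk(q)\le\mu$, then $k\ell\le kq\le\mu$ at $q$. Otherwise, the function $t-\mu/k(t)=t\,(1-\mu/(tk(t)))$ is nondecreasing on $[q,q^*]$, and

$$N(q)z(q)=\int_q^{q^*}g(t)k(t)\Big(t-\frac\mu{k(t)}\Big)dt\ge N(q)\Big(q-\frac\mu{k(q)}\Big).$$

Again $k\ell\le\mu$ at $q$. By (A.14), $\ell'\le1$.

Thus $z$ is continuous and nondecreasing on $[0,Q]$, and continuously differentiable away from $q^*$. It is therefore absolutely continuous, and $\ell$ is a memory.

**Step 3: optimality.** Apply Lemma A.2 with the constant $\beta=m/\mu$. For $t<q^*$, (A.14) gives

$$J(t,\theta)/f(\theta)=\theta-\tau(t)+\beta\,(1-\ell'(t))\big(\eta(\tau(t))-\eta(\theta)\big),$$

which has the strict sign of $\theta-\tau(t)$.

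For $t>q^*$ we have $\ell'=1$. The function $k\ell=tk(t)\,(1-z(q^*)/t)$ is nondecreasing there and starts from $\mu$. Hence $J/f\le\theta-\tau(t)<0$.

So $p$ maximizes $\pi+(1-\beta)\mathbb E[U]$, and every maximizer induces the same consumption.

**Step 4: the range of $\beta$.** The profit of a uniform price is $m\int N$, and its derivative in $p$ is $\int N-m\int g$. It vanishes at $m=0$ and $m=\bar m$ and is positive in between, so it has an interior maximum, at which $\beta=1$.

Conversely, if $\beta=1$ at $p$, Step 3 shows that $p$ is the only most profitable uniform price. Hence $p^M$ is unique and is the only price with $\beta=1$. Since $\beta$ is continuous in $p$ and tends to $0$ as $p\to c$, we have $\beta<1$ on $(c,p^M)$. Efficiency follows from Lemma A.2. ∎
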